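# THE LIMITS OF RANDOMIZED ROUNDING FOR SCHEDULING UNRELATED MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Skutella approximate the total weighted completion time on unrelated machines within a factor of 2 by randomly rounding a preemptive time-indexed LP relaxation. We show that, with machine-dependent release dates, this method can be improved only slightly. Independent rounding of an optimal LP solution cannot guarantee a factor below 1.919, even if every machine is then sequenced optimally. If the machines are sequenced by keys that the jobs draw independently, the best guarantee lies between 1.941 and 1.956. Under pairwise independence alone, the factor 2 is tight.

We also prove that the gap of the relaxation lies between 1.627 and 1.956. Without release dates it is exactly 3/2, and it becomes strictly smaller once the LP forbids a job to use more than one machine's capacity at a time. These results answer questions of Schulz and Skutella.

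**Key words.** scheduling, unrelated machines, randomized rounding, LP relaxation, integrality gap, lower bound

**AMS subject classifications.** 90B35, 90C27, 68W20, 68W25

## 1. Introduction

An LP-based approximation algorithm can lose in the relaxation, in the rounding, or merely in the analysis. In this paper we separate these losses for the scheduling algorithm of Schulz and Skutella [8].

The problem is $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$. Job $j$ has weight $w_j\ge0$ and must run without interruption on one machine. On machine $i$ it has an integral processing time $p_{ij}>0$ and an integral release date $r_{ij}\ge0$. We minimize the weighted sum of completion times and denote the optimum by OPT. The *gap* of a relaxation is the supremum, over all instances, of OPT divided by the value of the relaxation.

The algorithm of [8] solves an extension, here called (LP), of a relaxation of Dyer and Wolsey [3]. It then assigns the jobs at random as the solution prescribes. Pairwise independent choices suffice for a guarantee of 2, and of 3/2 without release dates. The relaxation requires each completion time to be at least the job's fractional processing time, and without this requirement its gap is exactly 2. Schulz and Skutella also suggest a strengthening, here called (LP⁺), that limits the total rate at which a job is processed. They ask whether one or both of these constraint families bring the gap and the guarantee below 2, and whether the strengthening helps when there are no release dates [8, Sections 2 and 6].

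Later improvements used other relaxations. Skutella [9] obtained the factors 2 and 3/2 from convex programs. Im and Li [5] reached 1.8786 by independent rounding of a start-time-indexed LP. Without release dates, Bansal, Srinivasan, and Svensson [1] went below 3/2 using a semidefinite relaxation and dependent rounding. That factor has since been lowered to $1.36+\varepsilon$ [6] and, in a recent preprint, to $1.3168+\varepsilon$ [10].

Three lower bounds are close to our work. Goemans et al. [4] showed that the gap of (LP) is at least $e/(e-1)\approx1.582$, already on one machine. Im and Li [5] proved the same bound for independent rounding of a convex combination of optimal schedules. Bansal et al. [1] showed that the convex relaxation without release dates has gap 3/2. That relaxation imposes the processing time bound only on the objective as a whole, and (LP) solves their example exactly.

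Our main result is that independent rounding of (LP) cannot achieve a guarantee below 1.919, whatever sequencing rule follows it. The comparison is with OPT, and the LP optimum in our instances is unique. In particular, no independent rounding of an optimal solution to (LP) can match the guarantee of Im and Li. For sequencing by independently drawn keys, which covers the rules used in [8], we determine the best guarantee to within 0.015. Table 1.1 lists the results.

| Quantity | Known | New |
|---|---|---|
| Independent rounding of (LP), arbitrary sequencing | $\le2$ [8] | in $[1.919,\,1.956]$ |
| Independent rounding of (LP), sequencing by keys | $\le2$ [8] | in $[1.941,\,1.956]$ |
| Guarantee under pairwise independence alone | $\le2$ [8] | $=2$ |
| Gap of (LP) | in $[1.581,\,2]$ [4, 8] | in $[1.627,\,1.956]$ |
| Gap of (LP), no release dates | $\le3/2$ [8] | $=3/2$ |
| Gap of (LP⁺), no release dates | $\le3/2$ [8] | $\le 3/2-10^{-9}$ |

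*Table 1.1. Known and new bounds. The first four rows allow machine-dependent release dates.*

Section 2 introduces the relaxation and gives two small examples. Section 3 develops our main construction, and Section 4 applies it to independent rounding. The upper bounds follow in Sections 5 and 6, and Section 7 lists what remains open.

## 2. The Relaxation and Two Small Examples

Time is divided into unit slots, up to a sufficiently large horizon. The variable $y_{ij}(t)\ge0$ is the rate at which machine $i$ works on job $j$. It is constant on each slot and vanishes for $t\le r_{ij}$. Put

$$x_{ij}=\int\frac{y_{ij}(t)}{p_{ij}}\,dt,\qquad M_j=\sum_i\int t\,\frac{y_{ij}(t)}{p_{ij}}\,dt,\qquad P_j=\sum_i\int y_{ij}(t)\,dt .$$

The relaxation (LP), called $(\mathrm{LP_R})$ in [8], minimizes $\sum_jw_jC_j^{LP}$ subject to

$$\textstyle\sum_i x_{ij}=1\quad\text{for all }j,\tag{2.1}$$
$$\textstyle\sum_j y_{ij}(t)\le1\quad\text{for all }i,t,\tag{2.2}$$
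$$C_j^{LP}\ge M_j+P_j/2\quad\text{for all }j,\tag{2.3}$$
$$C_j^{LP}\ge P_j\quad\text{for all }j.\tag{2.4}$$

We obtain (LP⁺) by adding the constraints numbered (2.7) in [8]:

$$\textstyle\sum_i y_{ij}(t)\le1\quad\text{for all }j,t.\tag{2.5}$$

An *independent rounding algorithm* computes an optimal solution to (LP) and sends each job $j$ to machine $i$ with probability $x_{ij}$, independently of the other jobs. It may then schedule each machine in any way.

We call such an algorithm *key-based* if each job draws a pair (machine, key) independently of the other jobs, and each machine runs its jobs in increasing order of keys. The distribution of a job's pair may depend on the whole instance, and idle time may be inserted. Tie-breaking information is regarded as part of the key. Both LP Rounding and LP Simple Rounding of [8], run with independent choices, are key-based.

**Theorem 2.1.** *The gap of* (LP) *for* $\mathrm R\,|\,|\sum w_jC_j$ *is exactly* $3/2$.

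*Proof.* The upper bound is [8, Corollary 2.5]. For even $N$, take $2N$ jobs of unit weight. Each takes time 1 on a single fast machine and time $N$ on any of $N^2$ slow machines. The $k$th smallest completion time in a schedule is at least $\min\{k,N\}$, so $\mathrm{OPT}\ge N(3N+1)/2$.

In (LP), run every job at rate $1/(2N)$ on the fast machine during $(0,N]$. Also give it the first slot of $N/2$ slow machines. Then $M_j=(N+1)/4$ and $P_j=(N+1)/2$, and the solution has value $N(N+1)$. ∎

The next example shows that the analysis in [8] is tight under its own independence assumption. It uses the familiar pairwise independent family of affine maps [2].

**Theorem 2.2.** *For every* $\eta>0$ *there are an instance of* $\mathrm R\,|\,r_{ij}\,|\sum C_j$*, a solution optimal for both* (LP) *and* (LP⁺)*, and a pairwise independent rounding of this solution whose expected cost is at least* $(2-\eta)\mathrm{OPT}$ *under any sequencing.*

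*Proof.* Let $m$ be prime, and index both jobs and machines by $\{0,\dots,m-1\}$. Set $p_{ij}=m$ and $r_{ij}=(i+j)\bmod m$. Then $\mathrm{OPT}=m^2$. Give job $j$ the slot $(r_{ij},r_{ij}+1]$ on every machine $i$. This solution satisfies (2.5) and has $M_j=m/2$ and $P_j=m$. It is optimal by (2.4).

Choose $a,b$ independently and uniformly modulo $m$, and send job $j$ to machine $(aj+b)\bmod m$. These assignments are uniform and pairwise independent. Given $a\ne0$, each job has expected release date $(m-1)/2$. Given $a=0$, all jobs share one machine. Hence the expected cost is at least

$$\Big(1-\frac1m\Big)m\,\frac{3m-1}2+\frac1m\cdot\frac{m^2(m+1)}2=2m^2-\frac{3m-1}2 .\qquad∎$$

## 3. From One Machine to Many

Bad single-machine instances combine long jobs that are released early with short jobs that are released later [4, 5]. Constraint (2.4), which matters only if $P_j>2M_j$, makes the long jobs expensive in the LP. We get around it by letting every job be long on some machines and short on others. The machines will be copies of one pattern at different scales of time and weight.

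A *template* consists of types $k=1,\dots,d$. Type $k$ has a nonempty interval $(r_k,f_k]\subset(0,\infty)$, a size $p_k>0$, a weight $w_k>0$, and a *level* $c_k>0$. All data are rational, and the intervals are pairwise disjoint. With $\mu_k=(f_k-r_k)/p_k$, let

$$M=\sum_k\mu_kw_k\frac{r_k+f_k}2,\qquad P=\sum_k\mu_kw_kp_k,\qquad Z=\sum_k\mu_kw_kc_k .$$

Fix a rational $F\ge0$ and an integer $N\ge2$. For $v\in\mathbb Z^d$, put $W_v=\prod_kw_k^{v_k}$ and $\sigma_v=\prod_kc_k^{v_k}$, and let $e_k$ be the $k$th unit vector. We build an instance as follows, where $A$ is a positive integer that makes all the counts integral.

1. For each $v\in\{0,\dots,N\}^d$, create a class of $A/(W_v\sigma_v)$ machines.
2. For each $u\in\{1,\dots,N\}^d$, create a class of $\nu_u=A(Z+F)/(W_u\sigma_u)$ jobs of weight $W_u$. For a job $j$ in this class, write $\sigma_j=\sigma_u$.
3. Let $i$ be a machine of class $v$, and let $u=v+e_k$ be a job class. Cut $(\sigma_vr_k,\sigma_vf_k]$ into $\nu_u$ equal parts, one *owned* by each job $j$ of class $u$. Let $r_{ij}$ be the left endpoint of the part owned by $j$, and let $p_{ij}=\sigma_vp_k$.
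4. Every machine–job pair for which nothing else is specified has $r_{ij}=\sigma_j$ and $p_{ij}=\varepsilon$.

Here $\varepsilon>0$ is the slot length. It can be taken arbitrarily small, and we choose it so that all times and durations used are multiples of $\varepsilon$. Dividing them by $\varepsilon$ gives an integral instance with unit slots.

The *scale* of a machine of class $v$ is $W_v\sigma_v$. Every machine class has total scale $A$, and

$$\sum_jw_j\sigma_j=A(Z+F)N^d.\tag{3.1}$$

**Lemma 3.1.** *Run job $j$ at rate 1 in all parts that it owns. This processes a fraction $Z/(Z+F)$ of the job. It contributes $\sigma_jM/(Z+F)$ to $M_j$ and $\sigma_jP/(Z+F)$ to $P_j$.*

*Proof.* Let $j$ be in class $u$, and let $v=u-e_k$. The machines of class $v$ process the fraction

$$\frac{A}{W_v\sigma_v}\cdot\frac{\mu_k}{\nu_u}=\frac{\mu_kw_kc_k}{Z+F}$$

of $j$. On them, $j$ has size $\sigma_vp_k=\sigma_jp_k/c_k$. Summing over $k$ gives the claims on the fraction and on $P_j$.

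The claim on $M_j$ holds once the parts are handed out symmetrically, which we do from now on. Take $A$ such that every machine class has even cardinality, and let half of its machines order the owners in reverse. The mean time of $j$ on class $v$ is then $\sigma_j(r_k+f_k)/(2c_k)$, and we sum over $k$ again. ∎

Thus (2.4), although imposed on each job, depends only on the totals of the template. Our first application concerns the gap.

**Theorem 3.2.** *The gap of* (LP) *for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ *is at least*
$$\frac{11-2\ln5}{8-2\ln5}>1.627 .$$

*Proof.* Partition $(0,4/5]$ into $d$ equal intervals $(r_k,f_k]$, and set $p_k=1-r_k$, $w_k=1/p_k$, and $c_k=1+p_k$. As $d\to\infty$,

$$M\to\int_0^{4/5}\frac{t\,dt}{(1-t)^2}=4-\ln5,\qquad P\to\ln5,\qquad Z\to4+\ln5 .$$

Take $F=2M-P$, which is positive for large $d$. Add sufficiently many spare machines on which every job $j$ has release date 0 and size $\sigma_j$. Complete the solution of Lemma 3.1 using only first slots of spare machines. Then $P_j=2M\sigma_j/(Z+F)$ and $M_j\le P_j/2+\varepsilon/2$. By (3.1), the value of this solution tends to $2MAN^d$ as $\varepsilon\to0$.

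Now consider any schedule. Job $j$ can finish before $\sigma_j$ only on a machine where it owns a part. Suppose this machine has class $v$ and the part has type $k$. Since $\sigma_j=\sigma_v(1+p_k)$, the job must start before $\sigma_v$. Since $r_k+p_k=1$, it finishes no earlier than $\sigma_v$. Therefore each machine has at most one such job, and for this job $w_j(\sigma_j-C_j)\le W_vw_k\sigma_vp_k=W_v\sigma_v$. It follows that

$$\mathrm{OPT}\ge A(Z+F)N^d-A(N+1)^d .$$

Letting $N\to\infty$ bounds the gap from below by $(Z+2M-P-1)/(2M)$. Now let $d\to\infty$. ∎

## 4. Lower Bounds for Independent Rounding

We next choose the levels so that the LP is forced to follow the template, while OPT remains small.

Take $F=0$ and $c_k=f_k+p_k/2$, and modify the instance in two ways. First, in Step 3, increase the size of the owner of the $h$th part to $\sigma_vp_k+2\varepsilon(\nu_u-h)$. Second, give every job $j$ a private machine on which it has release date $\sigma_j-\varepsilon$ and size $\varepsilon$. Let $y^*$ run every job at rate 1 in the parts it owns, and process the remainder in the slot $(\sigma_j-\varepsilon,\sigma_j]$ of its private machine.

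**Lemma 4.1.** *The modified instance satisfies* $\mathrm{OPT}\le AZN^d$. *If $P<2M$ and $\varepsilon$ is small enough, then $y^*$ is the unique optimal solution to* (LP).

*Proof.* The first claim follows from (3.1) by using only private machines. By (2.1), every feasible $y$ satisfies

$$\sum_jw_j\Big(M_j+\frac{P_j}2\Big)=\sum_jw_j\sigma_j-\sum_{i,j}\int g_{ij}(t)\,y_{ij}(t)\,dt,\qquad g_{ij}(t)=\frac{w_j}{p_{ij}}\Big(\sigma_j-\frac{p_{ij}}2-t\Big).$$

We may evaluate $g_{ij}$ at slot midpoints. For the owner of the $h$th part of type $k$ on a machine of class $v$,

$$\sigma_j-p_{ij}/2=\sigma_vf_k-\varepsilon(\nu_u-h).$$

This number is at least the right endpoint of the part and at most $\sigma_vf_k$. It increases with $h$, whereas $p_{ij}$ decreases. Hence, in any owned slot, the owner has positive $g_{ij}$, strictly larger than that of every other released job. In every other slot, all released jobs have negative $g_{ij}$. The only exception is the value 0 for a job in its first available slot on its private machine.

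By (2.2) and (2.1), $y^*$ is therefore the unique minimizer of $\sum_jw_j(M_j+P_j/2)$. As $\varepsilon\to0$, its values $M_j$ and $P_j$ tend to those of Lemma 3.1. So $P_j<2M_j$ for small $\varepsilon$, and (2.4) adds nothing to its cost. ∎

We apply the lemma to the following templates. Fix a rational $K>1$, put $z=1/K$, and let $\varphi:[0,1]\to[0,\infty)$ be continuous. For an integer $q\ge2$, let $\Delta=1/q$. For each $k=0,\dots,q-1$ there are two types.

- A *long* type has interval $(k\Delta,(k+1)\Delta-\Delta^2]$. Its size and its weight both equal $K(1-k\Delta)$.
- A *short* type has interval $((k+1)\Delta-\Delta^2,(k+1)\Delta]$, size $\Delta^3$, and weight $\Delta^2\varphi_k$. Here $\varphi_k$ is a positive rational within $\Delta$ of $\varphi(k\Delta)$.

All asymptotic statements refer to $q\to\infty$, with $N$, $A$, and $1/\varepsilon$ chosen sufficiently large, in this order, for each $q$. We have

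$$M\to M^*:=\frac12+\int_0^1t\varphi(t)\,dt,\qquad P\to\frac K2,\qquad Z\to M^*+\frac K4 .$$

Call a machine *complete* if its class $v$ lies in $\{1,\dots,N-1\}^d$. All types occur on such a machine. We normalize it by dividing times by $\sigma_v$ and weights by $W_v$. The complete machines have total scale $A(N-1)^d$. Thus, if $K<4M^*$ and every complete machine has expected normalized cost at least $B-o(1)$, Lemma 4.1 shows that the algorithm's guarantee is at least

$$\frac{B}{M^*+K/4}.\tag{4.1}$$

Fix a complete machine, and call a job *present* if it is assigned there. Give the jobs of both types with index $k$ the *nominal* release date $k\Delta$, and give long jobs the nominal size $K(1-k\Delta)$. Nominal values never exceed the true ones, so we may use them in lower bounds. For the rest of this section, release dates and sizes are nominal.

**Lemma 4.2.** *Under independent rounding of $y^*$, the following hold on a complete machine.*

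(a) *The present long jobs released before $t$ have expected total size $t+o(1)$, uniformly in $t\in[0,1]$. For fixed $t<1$, the probability $I_0(t)$ that there is no such job tends to $(1-t)^z$.*

(b) *Let $V=\sum p_j$ and $Q=(V^2+\sum p_j^2)/2$, with sums over the present long jobs. Then* $\mathrm E[Q]=(1+K)/2+o(1)$. *If none of these jobs starts before $\theta$, they cost at least $\theta V+Q$.*

(c) *There is a random variable $R$, depending only on the short jobs, with* $\mathrm E[R]=o(1)$ *and the following property. For every function $g$ on $[0,1]$ of finite total variation* $\mathrm{TV}(g)$,
$$\Big|\sum_{j\text{ short, present}}w_j\,g(r_j)-\int_0^1g\varphi\Big|\le R\,\big(|g(1)|+\mathrm{TV}(g)\big).$$

*Proof.* The expected number of present long jobs with index $k$ is $(1+o(1))z\Delta/(1-k\Delta)$. Each individual job is present with a probability that is arbitrarily small for large $A$. Part (a) follows by passing to Riemann integrals.

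In the same way, $\mathrm E[V]\to1$, while $\mathrm{Var}[V]$ and $\mathrm E[\sum p_j^2]$ both tend to $K/2$. Weights of long jobs equal their sizes, so running them back to back from time $\theta$ costs $\theta V+Q$ in any order. This proves (b).

The total present weight of short type $k$ has mean $(1+o(1))\Delta\varphi_k$ and standard deviation $O(\Delta^{3/2})$. Let $R$ be the supremum over $t$ of the absolute difference between $\int_0^t\varphi$ and the present short weight released by time $t$. Then $\mathrm E[R]=o(1)$, and (c) follows from integration by parts. ∎

Every long job keeps the machine busy until at least time 1. The scheduler can let it block the short jobs, or it can wait, perhaps for a smaller long job. We choose $\varphi$ so that waiting never pays.

**Theorem 4.3.** *No independent rounding algorithm has a guarantee below* $1.919$ *for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$*, even if it schedules every machine optimally.*

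*Proof.* Take $K=17/4$ and the constant function $\varphi=17/15$. Then $\varphi\cdot(K-1/2)=K$, and $M^*=16/15>K/4$.

Let $T$ be the earliest release date of a present long job, with $T=1$ if there is none, and put $s=1-T$. We claim that every schedule of the machine costs at least

$$\varphi/2+Q+TV+Ks^2-O(R).\tag{4.2}$$

This is clear if no long job is present. Otherwise, let the first long job in the schedule have release date $1-s'$ and start at time $\theta$. Put $h=\max\{1-\theta,0\}$, so that $0\le h\le s'\le s$.

A short job released at $t>\theta$ cannot finish before $\theta+Ks'$. By Lemma 4.2(b) and (c), the cost is at least $\varphi/2+Q+G(h)-O(R)$, where

$$G(h)=(1-h)V+\varphi\cdot(Ks'h-h^2/2).$$

Since $G$ is concave, it suffices to show $G(h)\ge(1-s)V+Ks^2$ at $h=0$ and at $h=s'$. At $h=0$ this follows from $V\ge Ks$. At $h=s'$ we have $G(s')=(1-s')V+Ks'^2$, and the inequality becomes

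$$(s-s')\big(V-K(s+s')\big)\ge0 .$$

If $s'\ne s$, two distinct jobs of sizes $Ks$ and $Ks'$ are present, so this holds as well. This proves (4.2).

By independence and Lemma 4.2(a),

$$\mathrm E[TV]=\int_0^1\mathrm E[V\mathbf 1_{T\ge t}]\,dt\to\int_0^1(1-t)^{1+z}\,dt=\frac1{2+z},$$

$$K\,\mathrm E[s^2]\to K\int_0^12(1-t)\big(1-(1-t)^z\big)\,dt=\frac1{2+z}.$$

Hence $B=M^*+K/2+2/(2+z)$, and (4.1) equals

$$\frac{16/15+17/8+17/19}{16/15+17/16}>1.919 .\qquad∎$$

A key-based algorithm cannot adapt a job's priority to the presence of other jobs. This leads to a stronger bound.

**Theorem 4.4.** *No key-based independent rounding algorithm has a guarantee below* $1.941$ *for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$.

*Proof.* Take $K=7/2$ and $\varphi(t)=(1-t)^z\big(1+z(1-t)\big)$, and let $\Phi(t)=\int_t^1\varphi$. Then

$$M^*=\frac12+\frac{49}{144}+\frac7{184}>\frac K4 .$$

Condition on the draws of all jobs that are short on our machine. For a present long job $j$, let $\tau_j$ be the maximum of its own release date and those of the present short jobs with smaller keys. Job $j$ starts no earlier than $\tau_j$, and it precedes every short job released after $\tau_j$. The outcomes of different long jobs, including their values $\tau_j$, remain independent.

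Let $T=\min_j\tau_j$, with $T=1$ if no long job is present. Let $V(t)$ be the total size of the present long jobs with $\tau_j<t$. A short job released at $t$ finishes no earlier than $\min\{T,t\}+V(t)$. By Lemma 4.2, the cost is at least

$$Q+TV+\int_0^1\varphi(t)\big(\min\{T,t\}+V(t)\big)\,dt-2R(1+V).\tag{4.3}$$

The last term has unconditional expectation $o(1)$, because $R$ and $V$ are independent.

Let $I(t)=\Pr[T\ge t]$. Let $D(t)$ be the expected total size of the present long jobs with $r_j<t\le\tau_j$. Then

$$\mathrm E[V(t)]=t-D(t)+o(1),\qquad \mathrm E[\min\{T,t\}]=\int_0^tI .$$

Fix $t$. Write $x_j$ for the probability that long job $j$ is present, and $a_j$ for the probability that it is present with $\tau_j<t$. Then $I(t)=\prod_j(1-a_j)$, and

$$\mathrm E[V\mathbf 1_{T\ge t}]=\sum_jp_j(x_j-a_j)\prod_{l\ne j}(1-a_l)\ge\big(1-t+D(t)\big)I(t)-o(1).$$

Moreover, $1-a_j\ge(1-x_j)(1+x_j-a_j)$, and all sizes are at most $K$. Therefore

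$$I(t)\ge I_0(t)\Big(1+\sum_{j:\,r_j<t}(x_j-a_j)\Big)\ge I_0(t)\big(1+zD(t)\big).$$

Up to $o(1)$, uniformly in the conditioning, the first three terms of (4.3) thus have expectation at least

$$M^*+\frac K2+\int_0^1\Big[(1-t+D+\Phi)(1-t)^z(1+zD)-\varphi D\Big]dt .$$

We have $(1-t+D+\Phi)(1+zD)\ge1-t+\Phi+D\big(1+z(1-t)\big)$. By the choice of $\varphi$, the terms containing $D$ now cancel. We may therefore take

$$B=M^*+\frac K2+\int_0^1(1-t+\Phi)(1-t)^z\,dt=M^*+\frac74+\frac7{16}+\frac{49}{162}+\frac7{200}.$$

Then (4.1) equals $3.40329\ldots/1.75332\ldots>1.941$. ∎

## 5. Rounding with Random Delays

We now show that Theorem 4.4 is nearly tight. Following Im and Li [5], we delay each job by a random multiple of its size. Their analysis uses the start-time structure of their LP, so we need a different one.

Given a feasible solution $y$, an *LP draw* for job $j$ is a random pair $(i_j,t_j)$ with density $y_{ij}(t)/p_{ij}$. It satisfies $t_j\ge r_{i_jj}$, $\mathrm E[t_j]=M_j$, and $\mathrm E[p_{i_jj}]=P_j$. By (2.2),

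$$\sum_jp_{ij}\Pr[i_j=i,\ t_j\in I]\le|I|\quad\text{for every machine }i\text{ and interval }I.\tag{5.1}$$

Let $c=21/25$ and $\delta=5/21$.

> **Algorithm Delayed Rounding**
>
> (1) Make an LP draw $(i_j,t_j)$ for every job $j$.
>
> (2) Independently of this draw, set $\theta_j=0$ with probability $c$, and otherwise choose $\theta_j$ uniformly from $(0,\delta]$. The key of $j$ is $\tau_j=t_j+\theta_jp_{i_jj}$.
>
> (3) Run the jobs on each machine in order of keys, starting each job as early as possible but not before its key.

**Lemma 5.1.** *Suppose that Step* (1) *uses any draws satisfying $t_j\ge r_{i_jj}$ and* (5.1)*, and that the triples $(i_j,t_j,\theta_j)$ are 3-wise independent. Then*
$$\mathrm E[C_j]\le a\,\mathrm E[t_j]+b\,\mathrm E[p_{i_jj}],\qquad\text{where } a=\frac{46}{25},\quad b=\frac{2717}{2625}.$$

*Proof.* Ties have probability zero. Condition on the triple of job $j$, and write $i=i_j$, $\tau=\tau_j$, and $p_k=p_{ik}$. Let $X$ be the total size of the jobs on $i$ with keys below $\tau$, and let $Y$ be the busy time of $i$ in $(0,\tau]$. Job $j$ starts at $\tau+X-Y$.

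For $k\ne j$, let $\rho_k$ be the density of the measure $p_k\Pr[i_k=i,\ t_k\in\cdot\,]$, and put

$$S=\sum_{k\ne j}\int_0^\tau\rho_k(t)\min\Big\{\frac{\tau-t}{p_k},\,\delta\Big\}dt .$$

The distribution of the delays and (5.1) give $\mathrm E[X]\le c\tau+\frac{1-c}\delta S$.

If $i_k=i$, $\theta_k=0$, and $t_k<\tau$, let $I_k=(t_k,\min\{\tau,t_k+\delta p_k\}]$. Otherwise let $I_k$ be empty. Then $\sum_k\mathrm E|I_k|=cS$. The machine is busy throughout $I_k$, since job $k$ has passed its key and is unfinished. If $I_k$ and $I_l$ intersect and $t_k<t_l$, then $t_l\in I_k$, and the intersection has length at most $\delta p_l$. Hence

$$Y\ge\sum_{k\ne j}\Big(|I_k|-\sum_{l\ne j,k}\delta p_l\,\mathbf 1[i_l=i,\ \theta_l=0,\ t_l\in I_k]\Big).$$

Given the triples of $j$ and $k$, the inner sum has expectation at most $c\delta|I_k|$, by 3-wise independence and (5.1). Thus $\mathrm E[Y]\ge c(1-c\delta)S$.

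Since $(1-c)/\delta=c(1-c\delta)=84/125$, the expected start time of $j$ is at most $(1+c)\tau$. Removing the conditioning and using $\mathrm E[\theta_j]=2/105$ proves the lemma. ∎

**Theorem 5.2.** *Applied to an optimal solution to* (LP)*, Algorithm Delayed Rounding has expected cost at most* $1.9551$ *times the LP value. In particular, the gaps of* (LP) *and* (LP⁺) *for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ *are below* $1.956$. *The guarantee* $1.956$ *is attained in polynomial time.*

*Proof.* By Lemma 5.1, (2.3), and (2.4), every feasible solution gives

$$\mathrm E[C_j]\le a(M_j+P_j/2)+(b-a/2)P_j\le(a/2+b)\,C_j^{LP}\le1.9551\,C_j^{LP}.$$

For polynomial running time, let $\eta=1/2500$. Cut the horizon at all release dates and at the points $\lceil(1+\eta)^\ell\rceil$, $\ell\ge0$. Averaging a feasible $y$ over each resulting interval preserves (2.1), (2.2), and $P_j$, and it increases $M_j$ by a factor of at most $1+\eta$. So it suffices to optimize over solutions that are constant on these intervals, which is an LP of polynomial size. ∎

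With fully independent draws the algorithm is key-based, so Theorem 4.4 applies to it.

**Corollary 5.3.** *The best guarantee of a key-based independent rounding algorithm for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ *lies between* $1.941$ *and* $1.956$.

## 6. The Strengthened Relaxation

Constraints (2.5) are useful in two ways. Both proofs rely on the following form of the time stretching used in [7]. Condition each LP draw on an event of probability at least $1/\beta$, and then multiply its time by $\beta$. The new draws still respect the release dates and satisfy (5.1).

**Theorem 6.1.** *If* (2.4) *is replaced by* (2.5)*, the gap for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ *is at most* $1.99$.

*Proof.* Let $\gamma_j=\min\{1,P_j/(50M_j)\}$. Reject an LP draw $(i,t)$ of job $j$ with probability $\gamma_j\min\{t/P_j,1\}$. The overall rejection probability is at most $\gamma_jM_j/P_j\le1/50$. Condition on acceptance, and stretch by $\beta=50/49$.

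Later draws are rejected more often, so the new mean time is at most $\beta M_j$. By (2.5), the function $\sum_iy_{ij}$ is at most 1, and its integral is $P_j$. Hence

$$\int\sum_iy_{ij}(t)\min\{t/P_j,1\}\,dt\ge P_j/2,$$

and the new mean size is at most $\beta P_j(1-\gamma_j/2)$.

Now apply Lemma 5.1. If $\gamma_j=1$, then $\mathrm E[C_j]\le\beta a(M_j+P_j/2)$, and $\beta a<1.99$. Otherwise, put $\xi=P_j/M_j$. Since $(b-0.9751)\xi-b\xi^2/100<0.09$ for all $\xi$,

$$\mathrm E[C_j]\le\beta M_j\big(a+b\xi-b\xi^2/100\big)\le1.9502\,\beta M_j(1+\xi/2)=1.99\,(M_j+P_j/2).\qquad∎$$

Without release dates, (2.5) removes the obstruction of Theorem 2.1. To prove this we use the following result.

**Theorem 6.2** (Bansal, Srinivasan, and Svensson [1, Theorem 1.2]). *Let $x$ be a fractional assignment of jobs to machines. For each machine $i$, fix disjoint groups of jobs, each with $\sum_jx_{ij}\le1$. There is a random assignment with marginals $x$ such that distinct jobs $j,k$ both go to $i$ with probability at most $x_{ij}x_{ik}$. If they are in the same group of $i$, this probability is at most $\frac{107}{108}x_{ij}x_{ik}$.*

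The grouping by size and the analysis by prefixes below also follow [1]. Constraints (2.5) take the place of their semidefinite constraint. We have not optimized the constant.

**Theorem 6.3.** *The gap of* (LP⁺) *for* $\mathrm R\,|\,|\sum w_jC_j$ *is at most* $3/2-10^{-9}$.

*Proof.* Consider a feasible solution of value $\Lambda$. Let $L_j=\sum_i\int_{t\ge p_{ij}/20}y_{ij}(t)\,dt$ and $L=\sum_jw_jL_j$.

*Case 1: $L\le\Lambda/5$.* Reject an LP draw $(i,t)$ of job $j$ if $P_j/2<t<p_{ij}/20$. Such a draw has $p_{ij}>10P_j$, so the rejection probability is at most $1/10$ by Markov's inequality. Condition on acceptance, and stretch by $\beta=10/9$. The new mean time is at most $\beta^2M_j$. By (2.5), the new mean size is at most $\beta(P_j/2+L_j)$.

Make the draws independently, and run the jobs in order of their times without idling. By (5.1), the expected work preceding $j$ is at most $\mathrm E[t_j]$. Hence $\mathrm{OPT}\le\beta^2(\Lambda+L)<1.49\Lambda$.

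*Case 2: $L>\Lambda/5$.* On each machine $i$, order the jobs by non-increasing $w_j/p_{ij}$, and divide them into size classes $(2^{k-1},2^k]$. Scan each class in this order, starting a new group whenever the next job would raise the current group's total $x_{ij}$ above 1. Round by Theorem 6.2, and sequence each machine in the same order.

Fix a machine $i$ and a prefix $H$ of its order, and drop the index $i$. Put

$$y_H=\sum_{j\in H}y_j,\qquad \ell=\int y_H,\qquad \mu_H=\int t\,y_H(t)\,dt,$$
$$\pi_H=\sum_{j\in H}p_j\int y_j,\qquad \lambda_H=\sum_{j\in H}p_j\int_{t\ge p_j/20}y_j .$$

For a group $G$, let $v_G=\sum_{j\in G\cap H}x_jp_j$. Theorem 6.2 gives

$$\mathrm E\Big[\sum_{j\in H\text{ on }i}p_jC_j\Big]\le\pi_H+\frac{\ell^2}2-\frac1{216}\sum_Gv_G^2=\pi_H+\mu_H-\Gamma_H,\tag{6.1}$$

where $\Gamma_H=(\mu_H-\ell^2/2)+\frac1{216}\sum_Gv_G^2$. Since $y_H\le1$,

$$\mu_H-\ell^2/2\ge\int_\ell^\infty(t-\ell)\,y_H(t)\,dt\ge0 .$$

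We claim that

$$\lambda_H\le\mu_H/10+10^8\,\Gamma_H.\tag{6.2}$$

Let $V_k=\sum x_jp_j$, summed over the jobs of $H$ in size class $k$. Call the class *sparse* if $V_k\le\eta2^k$, where $\eta=5\cdot10^{-6}$. Three estimates cover all contributions to $\lambda_H$.

- Times $t\ge2\ell$ contribute at most $20\int_{2\ell}^\infty t\,y_H(t)\,dt\le40(\mu_H-\ell^2/2)$.
- At times $t<2\ell$, only classes with $2^k<80\ell$ contribute. The sparse ones contribute at most $\sum\eta4^k\le\frac43\eta(80\ell)^2\le\ell^2/20\le\mu_H/10$.
- In a class that is not sparse, the jobs of $H$ have total fraction at most $2V_k/2^k$. They therefore meet at most $4V_k/2^k+1\le(4+1/\eta)V_k/2^k$ groups. By the Cauchy–Schwarz inequality, the class contributes at most $2^kV_k\le(4+1/\eta)\sum v_G^2$, summed over these groups.

Since $216(4+1/\eta)<10^8$, this proves (6.2).

On each machine, $w_j/p_{ij}$ is a nonnegative combination of the indicator functions of the prefixes. Sum with these coefficients over all machines and prefixes. Then $\mu_H$, $\pi_H$, and $\lambda_H$ add up to $\sum w_jM_j$, $\sum w_jP_j$, and $L$, respectively. Constraints (2.3) and (2.4) give $\sum w_jM_j\le\Lambda$ and $\sum w_j(M_j+P_j)\le\frac32\Lambda$. By (6.1) and (6.2),

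$$\mathrm{OPT}\le\tfrac32\Lambda-10^{-8}(L-\Lambda/10)\le\big(\tfrac32-10^{-9}\big)\Lambda .\qquad∎$$

## 7. Concluding Remarks and Open Problems

With machine-dependent release dates, independent rounding of (LP) can beat the factor 2, but by less than 0.081. An algorithm that gets below 1.919 from this relaxation must correlate the assignments or depart from the probabilities of the optimal solution. An analysis against the LP value cannot get below 1.627 in any case.

We have not determined the exact constants in the three intervals of Table 1.1. The widest is the one for the gap of (LP), and dependent rounding may well narrow it. The constructions of Sections 3 and 4 use machine-dependent release dates and do not respect (2.5). It is open whether comparable lower bounds hold for $\mathrm R\,|\,r_j\,|\sum w_jC_j$ or for (LP⁺). Finally, Theorem 6.3 separates (LP⁺) from (LP) without release dates, but leaves the true gap of (LP⁺) undetermined.

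## References

[1] N. Bansal, A. Srinivasan, and O. Svensson, *Lift-and-round to improve weighted completion time on unrelated machines*, SIAM Journal on Computing, 50 (2021), pp. STOC16-138–STOC16-159. arXiv:1511.07826.

[2] J. L. Carter and M. N. Wegman, *Universal classes of hash functions*, Journal of Computer and System Sciences, 18 (1979), pp. 143–154.

[3] M. E. Dyer and L. A. Wolsey, *Formulating the single machine sequencing problem with release dates as a mixed integer program*, Discrete Applied Mathematics, 26 (1990), pp. 255–270.

[4] M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang, *Single machine scheduling with release dates*, SIAM Journal on Discrete Mathematics, 15 (2002), pp. 165–192.

[5] S. Im and S. Li, *Better unrelated machine scheduling for weighted completion time via random offsets from non-uniform distributions*, in Proceedings of the 57th Annual IEEE Symposium on Foundations of Computer Science, 2016. arXiv:1606.08817.

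[6] S. Li, *Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs*, in Proceedings of the 36th Annual ACM–SIAM Symposium on Discrete Algorithms, 2025.

[7] A. S. Schulz and M. Skutella, *Random-based scheduling: New approximations and LP lower bounds*, in Randomization and Approximation Techniques in Computer Science, vol. 1269 of Lecture Notes in Computer Science, Springer, 1997, pp. 119–133.

[8] A. S. Schulz and M. Skutella, *Scheduling unrelated machines by randomized rounding*, SIAM Journal on Discrete Mathematics, 15 (2002), pp. 450–469.

[9] M. Skutella, *Convex quadratic and semidefinite programming relaxations in scheduling*, Journal of the ACM, 48 (2001), pp. 206–242.

[10] W. Tong and Y. Xu, *Cross-shift analysis for unrelated-machine weighted completion time: A (1.3168+ε)-approximation*, preprint, arXiv:2608.15496, 2026.
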